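# How Far Aggregation Can Improve Agnostic Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic Federated Averaging (FedAvg) minimizes a participation-weighted sum of convex, possibly nonsmooth losses at rate $\mathcal O(1/\sqrt T)$ in $T$ rounds, a rate that does not benefit from the number $H$ of local steps. We ask how much can be gained by changing only the server, and we answer up to the power of a logarithm. First, the rate is not optimal. We construct a server that sees only the unweighted mean of the reported models and attains $\mathcal O(1/\sqrt{T\min\{H,\log^2T\}})$, plus a cohort-sampling term, for every participation law and arbitrarily heterogeneous clients. For $H\le\log^2T$, the first term is the optimal rate of $TH$ subgradient steps. Second, the gain cannot exceed a polylogarithm when each client is rarely available and local projections are inactive. Every server then has worst-case error at least $1/(\sqrt T\,\mathrm{polylog}(TH))$. This holds for arbitrarily large cohorts, and for randomized servers that know the participation law and see every local iterate of every participant.

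## 1. Introduction

In Federated Learning (FL), a server broadcasts a model, clients improve it by stochastic gradient descent (SGD), and those who happen to be available report back [1]. Rahimi and Kalogerias [2, 3] studied the *agnostic* server, which averages the reports without knowing how they were sampled. They identified the objective that it minimizes and proved a rate of $\mathcal O(1/\sqrt T)$ for convex nonsmooth losses. They closed by asking whether a better aggregation policy exists, possibly one that uses the participation weights.

Faster rates are available if the clients change what they compute. Under full participation, local proximal subproblems give $\mathcal O(1/T)$ [4, 5], which is optimal [6, 7]. An aggregation policy, however, must work with the output of plain local SGD. This leads to our questions:

> ***Can aggregation alone beat the rate $1/\sqrt T$? If so, by how much?***

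Published results leave both open, to our knowledge. Server-side optimizers are widely used [8], and their acceleration has been analyzed for smooth losses and identical clients [9]. Lower bounds based on client drift, such as [10, 11], concern a fixed server rule. For arbitrary servers and cohorts of size $M$, the standard lower bounds are of order $1/T$, $1/\sqrt{TH}$ and $1/\sqrt{TM}$ [6, 7, 12]. When $H,M\ge T$, they allow any rate between $1/\sqrt T$ and $1/T$.

Our contributions are the following:

- **The rate can be improved.** Algorithm 1 gains a factor $\sqrt{\min\{H,\log^2T\}}$ once cohort-sampling noise is small (Theorem 1). Up to $\log^2T$ local steps are therefore worth as much as the same number of rounds.
- **Knowing the weights changes the rate.** For every fixed participation law, a server that knows the weights attains $\mathcal O(1/(\sqrt T\log T))$ when $H\ge\log^2T$ (Corollary 1). Without them, $1/\sqrt T$ cannot be beaten. This answers the question of [2].
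- **The improvement is at most polylogarithmic.** Theorem 2 raises the lower bound for arbitrary servers from $1/T$ to $\widetilde\Omega(1/\sqrt T)$, under every law that makes each client rarely available.

---

**Algorithm 1: Multiscale agnostic aggregation**

**Parameters:** $J=\max\{1,\lfloor\min\{\sqrt H,\frac14\log_2T\}\rfloor\}$. For $j\in[J]$, set $c_j=j^2/J$ and $\epsilon_j=2^{j-J-1}$. Set $R=\sum_jc_j$, $\tau=\eta H$ and $\gamma=R\tau/16$.

**Initialize:** $\tilde v_1=\hat d_0=\bar x_1^1=\dots=\bar x_1^J=0$.

**For** $t=1,\dots,T$:

1. Set $v_t=\Pi_{\mathcal X}(\tilde v_t-\gamma\hat d_{t-1})$.
2. **Broadcast** $x_t=(v_t+\sum_jc_j\bar x_t^j)/(1+R)$.
3. **Aggregate** the reports into their unweighted mean $\hat\theta_t$, and set $\hat d_t=(x_t-\hat\theta_t)/\tau$.
4. Set $\tilde v_{t+1}=\Pi_{\mathcal X}(\tilde v_t-\gamma\hat d_t)$ and $\bar x^j_{t+1}=(1-\epsilon_j)\bar x_t^j+\epsilon_jx_t$.

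**Return** $\frac1T\sum_tx_t$.

---

Several ingredients are borrowed. The algorithm combines optimistic gradient descent [13] with iterate averaging in the style of [14], and momentum on several time scales appears in [15]. Its analysis uses multipliers of Zames–Falb type [16, 17]. The lower bound starts from Nemirovski's function under a random rotation [7, 12]. It also uses the binary-tree factorization of continual counting [18], fast rotations in the spirit of Nash [19], and extra coordinates that steer subgradient steps, as in [20]. Realizing a single curve as a convex gradient flow was studied in [21].

## 2. Framing the Problem

The cohorts $S^t\subseteq[N]$ are drawn independently from a law $q$ with $q(\emptyset)=0$. As in [2], the objective is

$$\boxed{f=\sum_{i=1}^Np_if_i,\qquad p_i=\mathbb E\big[\mathbb I[i\in S]/|S|\big].}$$

In round $t$, the server broadcasts one point $x_t\in\mathcal X$. Every client starts there and takes $H$ steps $\theta\leftarrow\Pi_{\mathcal C}(\theta-\eta\xi)$, with fresh stochastic subgradients $\xi$. The clients in $S^t$, which is independent of everything so far, then report their models.

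The step size $\eta$ is fixed in advance and may depend on all problem parameters. The *error* of an output $\hat x\in\mathcal X$ is $\mathbb Ef(\hat x)-\min_{\mathcal X}f$.

**Assumption 1 (Domains).** The sets $\mathcal X\subseteq\mathcal C$ are closed and convex, $0\in\mathcal X$, and $\|x\|\le D$ on $\mathcal X$.

**Assumption 2 (Losses).** Each $f_i$ is convex. At every $\theta\in\mathcal C$, its oracle satisfies $\mathbb E\xi\in\partial f_i(\theta)$ and $\mathbb E\|\xi\|^2\le G^2$.

Each $f_i$ is thus $G$-Lipschitz on $\mathcal C$. The setting of [2] has $\mathcal X=\mathcal C$. The law $q$ enters our results through

$$\nu(q)=\sup_{\|a_i\|\le1}\mathbb E\Big\|\frac1{|S|}\sum_{i\in S}a_i-\sum_ip_ia_i\Big\|^2,\qquad\pi(q)=\max_iP(i\in S).$$

We always have $\nu\le1$. Full participation gives $\nu=0$, and uniform cohorts of size $M$ give $\nu\le1/M$ and $\pi=M/N$.

Plain averaging does not benefit from a small $\nu$. Take two clients who always participate, $\mathcal X=\mathcal C=[-1,1]$, $H\ge4$ and $\tau\le1$. With losses $2|\theta|$ and $\theta$, every aggregate is at most $-\tau/4$, so the error is at least $\tau/8$. If $\tau\le1/(2\sqrt T)$ and both losses are $-\theta/\sqrt T$, no aggregate exceeds $1/2$. One of the two instances has error $\Omega(1/\sqrt T)$.

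Below, $C$ denotes absolute constants, which we do not optimize. Auxiliary notation is local to each section.

## 3. Convergence Analysis of Multiscale Aggregation

The averaged update behaves like the gradient of a smooth function, apart from an antisymmetric term caused by the bending of local paths. Each moving average in Algorithm 1 yields a favorable term and an antisymmetric one. The favorable terms add up. The antisymmetric ones occupy different frequency bands, so they do not.

### 3.1 Preliminary Lemmata

**Lemma 1 (Mean Local Path).** *Let $Z_0,\dots,Z_H$ be the iterates of client $i$ from a fixed start. Put $z_h=\mathbb EZ_h$ and $g_h=(z_h-z_{h+1})/\eta$. Then $\|g_h\|\le G$, and there are $e_h\ge0$ such that*

$$f_i(w)\ge f_i(z_h)+\langle g_h,w-z_h\rangle-e_h\quad\text{for all }w\in\mathcal C.\tag{1}$$

*Moreover, $\sum_{h<H}e_h\le\tau G^2$ and $\mathbb E\|Z_H-z_H\|^2\le2\tau^2G^2/H$.*

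*Proof.* Let $Y_h=(Z_h-Z_{h+1})/\eta$, so that $\|Y_h\|\le\|\xi_h\|$. The projection inequality $\langle Y_h-\xi_h,w-Z_{h+1}\rangle\le0$ gives

$$\langle Y_h-\xi_h,w-Z_h\rangle\le\eta\langle\xi_h-Y_h,Y_h\rangle\le\eta\|\xi_h\|^2/4.$$

Taking expectations and using convexity yields (1) with $e_h=\eta G^2/4+\mathbb E\langle Y_h-g_h,Z_h-z_h\rangle$. The choice $w=z_h$ shows that $e_h\ge0$. Finally,

$$\mathbb E\|Z_{h+1}-z_{h+1}\|^2\le\mathbb E\|Z_h-z_h\|^2-2\eta e_h+\tfrac32\eta^2G^2.$$

Summing over $h$ proves both remaining bounds. ∎

Let $z_{t,i,h}$ and $g_{t,i,h}$ be these quantities for the start $x_t$. For arrays $u=(u_{i,h})_{0\le h<H}$, extended by zero to other $h$, define

$$\langle\!\langle u,u'\rangle\!\rangle=\frac1H\sum_{i,h}p_i\langle u_{i,h},u'_{i,h}\rangle,\qquad\|u\|^2=\langle\!\langle u,u\rangle\!\rangle,\qquad\bar u=\frac1H\sum_{i,h}p_iu_{i,h}.$$

Given the past, $\hat d_t$ has mean $d_t:=\bar g_t$. By Lemma 1, its variance is at most $\sigma^2:=G^2(\nu(q)+2/H)$.

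For $1\le k\le H$, define operators acting on the index $h$ by

$$(Vu)_h=\frac1H\sum_{l<h}u_l,\qquad(W_ku)_h=\frac1H\sum_{l=0}^{k-1}\Big(1-\frac lk\Big)u_{h+l},\qquad A_k=V+W_k.$$

Also put $\Phi^k_t=\frac1H\sum_i\sum_{h<H}p_if_i(z_{t,i,h})-\tau\langle\!\langle g_t,W_kg_t\rangle\!\rangle$.

**Lemma 2 (Two-Round Inequality).** *For all rounds $s,t$ and all $1\le k\le H$,*

$$\langle d_t,x_t-x_s\rangle\ge\Phi_t^k-\Phi_s^k+\tau\langle\!\langle g_t,A_k(g_t-g_s)\rangle\!\rangle-\tau G^2\Big(\frac4H+\frac{2k^2}{H^2}\Big).$$

*Proof.* We treat one client and drop its index; averaging with weights $p_i$ then gives the result. Set $z_{s,h}=z_{s,H}$ for $h>H$. For $m\in[k]$, inequality (1) gives

$$\begin{aligned}f(z_{s,h+m})&\ge f(z_{t,h})+\langle g_{t,h},z_{s,h+m}-z_{t,h}\rangle-e_{t,h},\\f(z_{s,h})&\ge f(z_{s,h+m})+\langle g_{s,h+m},z_{s,h}-z_{s,h+m}\rangle-e_{s,h+m}.\end{aligned}$$

For the at most $k$ indices with $h+m\ge H$, the second line holds with $e_{s,h+m}=\eta kG^2$, by Lipschitz continuity. Add the two lines and average over $h<H$ and $m\in[k]$. The errors contribute at most $\eta G^2(2+k^2/H)$.

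We have $z_t=x_t-\tau Vg_t$ and $z_{s,h}-z_{s,h+m}=\eta\sum_{l<m}g_{s,h+l}$. The first inner product therefore averages to

$$\langle d_t,x_s-x_t\rangle+\tau\langle\!\langle g_t,V(g_t-g_s)\rangle\!\rangle-\tau\langle\!\langle g_t,W_kg_s\rangle\!\rangle.$$

Let $a_l=\frac1H\sum_h\langle g_{s,h},g_{s,h+l}\rangle$. For fixed $m$, the second inner product has average at least

$$\eta\sum_{l=0}^{m-1}\Big(a_{m-l}-\frac{kG^2}H\Big)\ge\eta\sum_{l=0}^{m-1}a_l-\eta G^2\Big(2+\frac{k^2}H\Big).$$

The average of $\eta\sum_{l<m}a_l$ over $m$ is $\tau\langle\!\langle g_s,W_kg_s\rangle\!\rangle$. Rearranging proves the claim. ∎

We extend $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ to complex arrays as a Hermitian product and write $b(u)=|\mathrm{Im}\langle\!\langle u,Vu\rangle\!\rangle|$. Note that $b(u)\le\|u\|^2$.

**Lemma 3 (Numerical Range).** *There are numbers $Q_k(u)\ge0$ such that*

$$\mathrm{Re}\langle\!\langle u,A_ku\rangle\!\rangle\ge\frac12\|\bar u\|^2+\frac k{2H}Q_k(u),\qquad b(u)\le3Q_k(u)+\frac kH\|u\|^2.$$

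*Also, $|\mathrm{Im}\langle\!\langle u,A_ku\rangle\!\rangle|\le b(u)+\frac kH\|u\|^2$.*

*Proof.* Let $\mu$ be the spectral measure of $u$ on $[-\pi,\pi]$, defined by $\frac1H\sum_{i,h}p_i\langle u_{i,h},u_{i,h+l}\rangle=\int e^{\mathrm il\omega}d\mu$. Put $\varphi_k(\omega)=|\frac1k\sum_{l=0}^{k-1}e^{\mathrm il\omega}|^2$ and $Q_k=\int\varphi_k\,d\mu$. Expanding the squares gives

$$\mathrm{Re}\langle\!\langle u,Vu\rangle\!\rangle=\frac12\sum_ip_i\Big\|\frac1H\sum_hu_{i,h}\Big\|^2-\frac{\|u\|^2}{2H},\qquad\mathrm{Re}\langle\!\langle u,W_ku\rangle\!\rangle=\frac{\|u\|^2+kQ_k}{2H}.$$

Jensen's inequality yields the first claim.

Next, $b(u)$ is at most the integral of

$$\Big|\frac1H\sum_{l=1}^{H-1}\sin l\omega\Big|\le\min\Big\{1,\frac\pi{H|\omega|}\Big\}\le3\varphi_k(\omega)+\frac kH,$$

where we used $\varphi_k\ge4/\pi^2$ on $|\omega|\le\pi/k$. The last claim follows from $\|W_k\|\le k/H$. ∎

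### 3.2 Cancellation Across Time Scales

**Lemma 4 (Multiscale Inequality).** *With $d_0=0$, every run of Algorithm 1 satisfies*

$$\sum_{t=1}^T\sum_{j=1}^Jc_j\langle d_t,x_t-\bar x_t^j\rangle\ge\gamma\sum_{t=1}^T\|d_t-d_{t-1}\|^2-C\tau G^2T-CR2^J(GD+\tau G^2).$$

*Proof.* Let $a=384$ and $k_j=\min\{H,\lceil aH/j\rceil\}$. Then $k_j/H\le2a/j$ for all $j\in[J]$, and $k_j/H\ge a/j$ for $j\ge a$.

For $s\le0$, set $x_s=0$, $g_s=0$ and $\Phi_s^k=f(0)$. Lemma 2 remains valid for such $s$ with an additional error $C(GD+\tau G^2)$, a quantity that also bounds $|\Phi_t^k-f(0)|$.

The point $\bar x_t^j$ is the average of the $x_{t-n}$, $n\ge1$, with weights $\epsilon_j(1-\epsilon_j)^{n-1}$. Apply Lemma 2 to each lag, with $k=k_j$. The mean lag is at most $2^J$, so the terms with $s\le0$ and the telescoping potentials cost at most $CR2^J(GD+\tau G^2)$. Since $R\le J^2\le H$, the errors in Lemma 2 cost at most

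$$\tau G^2T\sum_jc_j(4/H+8a^2/j^2)\le C\tau G^2T.$$

Let $u=u(\omega)=\sum_{t=1}^Tg_te^{\mathrm it\omega}$. By Parseval's identity, the remaining terms equal

$$\frac\tau{2\pi}\int_{-\pi}^\pi\sum_jc_j\,\mathrm{Re}\big[m_j\langle\!\langle u,A_{k_j}u\rangle\!\rangle\big]d\omega,\qquad m_j=\frac{1-e^{\mathrm i\omega}}{1-(1-\epsilon_j)e^{\mathrm i\omega}}.\tag{2}$$

With $r=|1-e^{\mathrm i\omega}|$, direct calculation gives

$$\mathrm{Re}\,m_j=\frac{(1-\epsilon_j/2)r^2}{\epsilon_j^2+(1-\epsilon_j)r^2},\qquad|\mathrm{Im}\,m_j|\le\frac{\epsilon_jr}{\epsilon_j^2+(1-\epsilon_j)r^2}.$$

Let $j_0$ be the number of indices with $\epsilon_j\le r$. Then $\mathrm{Re}\,m_j\ge r^2/8$ for all $j$, $\mathrm{Re}\,m_j\ge3/8$ for $j\le j_0$, and $|\mathrm{Im}\,m_j|\le4\cdot2^{-|j-j_0|}$. By Lemma 3, the products of imaginary parts in (2) total at most

$$\sum_j\frac{4j^2}J2^{-|j-j_0|}\Big(b(u)+\frac{2a}j\|u\|^2\Big)\le\frac{12j_0^2}Jb(u)+C\|u\|^2.$$

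The products of real parts total at least

$$\frac{Rr^2}{16}\|\bar u\|^2+\sum_{a\le j\le j_0}\frac{aj}{16J}\Big(b(u)-\frac{2a}j\|u\|^2\Big)\ge\frac{Rr^2}{16}\|\bar u\|^2+\frac{12j_0^2}Jb(u)-C\|u\|^2.$$

The terms in $b(u)$ cancel. A second use of Parseval's identity bounds (2) below by $\gamma\sum_t\|d_t-d_{t-1}\|^2-C\tau G^2T$. ∎

### 3.3 Regret and the Resulting Rate

The sequence $v_t$ follows optimistic projected gradient descent. For every $\theta\in\mathcal X$, it obeys the standard bound [13]

$$\sum_t\langle\hat d_t,v_t-\theta\rangle\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_t\|\hat d_t-\hat d_{t-1}\|^2.$$

Since $\hat d_t-d_t$ is a martingale difference sequence,

$$\mathbb E\sum_t\langle d_t,v_t-\theta\rangle\le\frac{D^2}{2\gamma}+\gamma\,\mathbb E\sum_t\|d_t-d_{t-1}\|^2+2\gamma\sigma^2T.\tag{3}$$

The broadcast rule says that $v_t-\theta=(x_t-\theta)+\sum_jc_j(x_t-\bar x_t^j)$. By (1) and $\|z_{t,i,h}-x_t\|\le\tau G$, we have

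$$\langle d_t,x_t-\theta\rangle\ge f(x_t)-f(\theta)-3\tau G^2.$$

Lemma 4 bounds the other part and cancels the middle term on the right of (3). By convexity, the error of the output is at most

$$\frac{D^2}{2\gamma T}+2\gamma\sigma^2+C\tau G^2+\frac{CR2^J(GD+\tau G^2)}T.$$

Given any $\nu\ge\nu(q)$, choose $\eta$ so that $\gamma=D/(G\sqrt{T(1/R+\nu)})$. Since $\tau=16\gamma/R$ and $R\le H$, the first three terms are $\mathcal O(GD\sqrt{(1/R+\nu)/T})$. So is the last, because $2^J\le2T^{1/4}$ and $R=\Theta(\min\{H,\log^2T\})$. We have proved the following.

**Theorem 1 (Convergence of Multiscale Aggregation).** *Let Assumptions 1 and 2 hold, with $T\ge2$ and $\nu\ge\nu(q)$. With the step size above, the error of Algorithm 1 is at most*

$$\boxed{C\,GD\left(\frac1{\sqrt{T\min\{H,\log^2T\}}}+\sqrt{\frac\nu T}\right).}$$

For $H\le\log^2T$, the first term is optimal in high dimension. Indeed, identical clients with exact subgradients make only $TH$ distinct oracle calls, which forces error $\Omega(GD/\sqrt{TH})$ [7, 12].

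**Corollary 1 (Value of Knowing the Weights).** *Fix $q$ with $p_{\min}=\min_ip_i>0$, and let $H\ge\log^2T$. A server that knows $p$ attains error $\mathcal O(GD/(\sqrt T\log T))$, with a constant depending only on $N$ and $p_{\min}$.*

*Proof.* Split the horizon into $n=\Theta(T)$ blocks of $\lceil\log(4N)/p_{\min}\rceil$ rounds, and repeat one broadcast throughout each block. Since $P(i\in S)\ge p_i$, all clients report in a given block with probability at least $3/4$.

After each such block, perform one iteration of Algorithm 1 with the $p$-weighted mean of the clients' first reports. Discard the other blocks. The analysis above applies with $\nu=0$ and horizon $\lfloor n/2\rfloor$. By Hoeffding's inequality, too few blocks succeed with probability at most $e^{-n/8}$, and in that case we output $0$. ∎

Without $p$, no such guarantee is possible. Take two clients with losses $\pm G\theta$ on $[-D,D]$, one participant per round, and $p_1=\frac12\pm\frac1{8\sqrt T}$. The usual two-point testing argument gives error $\Omega(GD/\sqrt T)$.

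## 4. Limits of Arbitrary Aggregation

A subgradient of the function $\mathcal N(y)=\max_{k\le K}(y_k-k\delta)$ reveals one new coordinate at a time, but a long run of local steps reveals many. We add private coordinates that bend the local path so that the whole run reveals only one. The server cannot tamper with these coordinates, because it does not know who will participate.

Let $K$ be the least power of two above $T$, and let $\ell=\log_2(4TH)$. We write $a\lesssim b$ for $a\le\ell^Cb$.

### 4.1 Preliminary Lemmata

The objects in this subsection depend on a starting point $y\in\mathbb R^K$. A prime denotes the value at a second point $y'$, and $\Delta$ denotes the primed value minus the unprimed one. For vector-valued maps $P$ and $Q$, put

$$[P,Q]=\langle P,Q'\rangle-\langle Q,P'\rangle.$$

For $\lambda\in\mathbb R^K$, let $\lambda(I)=\sum_{k\in I}\lambda_k$ and $|\lambda|^2=\sum_I\lambda(I)^2$, where $I$ ranges over the dyadic intervals of $[K]$. These include the singletons, so $|\lambda|\ge\|\lambda\|$. Let $k(y)$ be the largest index attaining $\mathcal N(y)$.

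**Lemma 5 (One-Sided Selection).** *For each $r>0$, there are probability vectors $\lambda(y)$, supported on $[k(y)]$, and maps $P,Q$ such that*

$$\Delta\mathcal N-\langle\lambda,\Delta y\rangle\ge\frac r4|\Delta\lambda|^2+\frac r2[P,Q].\tag{4}$$

*Uniformly in $r$, they satisfy $\|P\|,\|Q\|\lesssim1$ and $\|\Delta P\|,\|\Delta Q\|\lesssim|\Delta\lambda|$.*

*Proof.* For $j<k$, let $U_{jk}=\log_2|I|$, where $I$ is the smallest dyadic interval containing both indices. Set $U_{jk}=0$ for $j\ge k$. The number of dyadic intervals containing both $j$ and $k$ is $1+\log_2K-U_{jk}-U_{kj}$. Hence $2a^\top Ua=-|a|^2$ whenever $\sum_ka_k=0$.

Put $b_k=y_k-k\delta$. By Kakutani's theorem, some probability vector $\lambda$ is supported on the largest entries of $b+rU\lambda$. At its last support index $k$, we have $(U\lambda)_k=0$. Since $U\ge0$, this index maximizes $b$, and the largest entry of $b+rU\lambda$ equals $\mathcal N(y)$. This proves the support claim and gives

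$$\langle\lambda,b+rU\lambda\rangle=\mathcal N(y),\qquad\langle\lambda,b'+rU\lambda'\rangle\le\mathcal N(y').$$

The left side of (4) is therefore at least $r\lambda^\top U\Delta\lambda$.

For dyadic intervals $I$ with left and right halves $I^-$ and $I^+$, define

$$P=\big((\lambda(I^-))_I,\ 1\big),\qquad Q=\big((\lambda(I^+)\log_2|I|)_I,\ \lambda^\top U\lambda\big).$$

Then $[P,Q]=\lambda^\top U\lambda'-\lambda'^\top U\lambda+\Delta(\lambda^\top U\lambda)$. Expanding gives

$$\lambda^\top U\Delta\lambda=\tfrac12[P,Q]-\tfrac12\Delta\lambda^\top U\Delta\lambda,$$

which proves (4). The norm bounds follow from $|\lambda|^2\le\ell$ and $|a^\top Ua'|\le\ell|a||a'|$. ∎

The bracket in (4) is what keeps $\lambda$ from being a subgradient. We now cancel it with rotating coordinates.

**Lemma 6 (Flows That Reveal One Coordinate).** *There are $\Gamma$ with $4\le\Gamma\lesssim1$, independent of $\delta$, a convex $\Gamma$-Lipschitz function $\phi(y,u)$, and curves $z_y:[1,H]\to\mathbb R^K\times\mathbb R^m$ such that:*

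1. *$-\dot z_y(s)\in\partial\phi(z_y(s))$ for all $s$.*
2. *$\|z_y(1)-(y,0)\|\le\Gamma$ and $|\phi(y,0)-\mathcal N(y)|\le\Gamma^2$.*
3. *The coordinates $k(y)+1,\dots,K$ of $z_y$ are constant.*
4. *One coordinate $u_0$ increases at rate at least $1$ along every curve.*

*Proof.* **Step 1: Mixing scales.** For $0\le n\le\lceil\log_2H\rceil$ and $s\in[1,H]$, put

$$r_n=2^n,\quad\alpha_n=\frac{r_n}{s+r_n},\quad w_n=\alpha_n(1-\alpha_n),\quad\rho_n=\frac{w_n}{\sum_mw_m},\quad R_n=\rho_n(1)+\int_1^s\rho_n.$$

We have $2/9\le\sum_mw_m\le4$, and $sw_n$ increases with $s$. Consequently,

$$r_nw_n=s\alpha_n^2,\qquad\rho_n\lesssim w_n\le\alpha_n,\qquad R_n\lesssim sw_n\le r_n.\tag{5}$$

Call a positive function $c(s)$ *tame* if $s|\dot c|+s^2|\ddot c|\le Cc$. The $w_n$ are tame, and tameness survives arbitrary sums and a bounded number of products, quotients and square roots. Thus $\rho_n$ is tame. So is $R_n$, because integrating $\frac d{ds}(s\rho_n)\le C\rho_n$ gives $s\rho_n\le CR_n$.

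Let $\lambda_n,P_n,Q_n$ come from Lemma 5 with $r=\kappa r_n$, where $\kappa$ is chosen below. Set

$$\mathsf d^2=\sum_n\alpha_n^2|\Delta\lambda_n|^2\lesssim1.$$

Extend each $\lambda_n$ to a vector $E_n$ by adding coordinates indexed by pairs $n\le m$:

- For $n<m$, coordinate $(n,m)$ equals $-\langle\lambda_n,\lambda_m\rangle$ in $E_n$ and $1$ in $E_m$.
- Coordinate $(n,n)$ of $E_n$ is the positive number that makes $\|E_n\|^2=2\ell$.
- All other new entries are zero.

The $E_n$ are orthogonal and have fixed norms. The normalizing entry is at least $\sqrt\ell$, so it is a $1$-Lipschitz function of the others. It follows that $\|\Delta E_n\|\lesssim\max_{m\ge n}|\Delta\lambda_m|$. Since $\alpha_n$ increases with $n$, we get $\alpha_n\|\Delta E_n\|\lesssim\mathsf d$.

Consider the curves $z=(y,0)-\sum_nR_nE_n$. They have property 3, and their speed does not depend on $y$. Because $\Delta\langle E_n,E_m\rangle=0$,

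$$2\langle E_n,\Delta E_m\rangle=[E_n,E_m]-\langle\Delta E_n,\Delta E_m\rangle.$$

Together with (4) and (5), this gives

$$\Delta\mathcal N+\langle\dot z,\Delta z\rangle\ge\Big(\frac\kappa{16}-\ell^C\Big)s\mathsf d^2+\sum_n\frac{\kappa r_n\rho_n}2[P_n,Q_n]+\sum_{n,m}\frac{\rho_nR_m}2[E_n,E_m],\tag{6}$$

with $C$ independent of $\kappa$. Fix $\kappa\lesssim1$ so that the first term is at least $2s\mathsf d^2$.

**Step 2: Cancelling the brackets.** In the last sum, replace $(E_n,E_m)$ by $(\sqrt{r_n/r_m}\,E_n,\sqrt{r_m/r_n}\,E_m)$. This leaves the bracket unchanged. By (5),

$$\rho_nR_m\,r_n/r_m\lesssim s\alpha_n^2,\qquad\rho_nR_m\,r_m/r_n\lesssim s\alpha_m^2.$$

Every bracket term in (6) now has the form $c(s)[P,Q]$, where $c$ is tame and

$$c\varrho^2\lesssim s,\qquad c\,(\|\Delta P\|^2+\|\Delta Q\|^2)\lesssim s\mathsf d^2,\qquad\varrho^2:=\sup_y(\|P\|^2+\|Q\|^2).\tag{7}$$

For each such term, append to $z$ the complex vector $a(s)\psi$, regarded as a real vector, where

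$$\psi=\Big(P+\mathrm iQ,\ \sqrt{2\varrho^2-\|P\|^2-\|Q\|^2}\Big),\qquad a(s)=\sqrt{sc(s)/\Omega}\;e^{-\mathrm i\Omega\log s}.$$

The norm of $\psi$ is constant, so the speed still does not depend on $y$. Moreover,

$$\|\Delta\psi\|^2\le2(\|\Delta P\|^2+\|\Delta Q\|^2),\qquad\psi^*\Delta\psi=-\tfrac12\|\Delta\psi\|^2+\mathrm i[P,Q].$$

Since $\overline{\dot a}\,a=(c+s\dot c)/(2\Omega)+\mathrm ic$, the new block adds

$$-c[P,Q]-\frac{c+s\dot c}{4\Omega}\|\Delta\psi\|^2$$

to $\langle\dot z,\Delta z\rangle$. The brackets cancel exactly. By (7), we can fix $1\le\Omega\lesssim1$ so that the other new terms cost at most $s\mathsf d^2$ in total. By tameness, (5) and (7), the enlarged curves satisfy

$$\Delta\mathcal N+\langle\dot z,\Delta z\rangle\ge s\mathsf d^2,\qquad\|\Delta\dot z\|\lesssim\mathsf d,\qquad\|\dot z\|+s\|\ddot z\|+\|z(1)-(y,0)\|\lesssim1.\tag{8}$$

**Step 3: Comparing different times.** Set $v_y(s)=\mathcal N(y)-\int_1^s\|\dot z_y\|^2$. For fixed $y,y',s$, define

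$$\mathcal E(s')=v_{y'}(s')-v_y(s)+\langle\dot z_y(s),z_{y'}(s')-z_y(s)\rangle.$$

By (8), $\mathcal E(s)\ge s\mathsf d^2$, with $\mathsf d$ evaluated at $s$. Also,

$$\Big|\frac{d\mathcal E}{ds'}\Big|=\big|\langle\dot z_y(s)-\dot z_{y'}(s'),\dot z_{y'}(s')\rangle\big|\lesssim\mathsf d+|\log(s'/s)|.$$

Let $I=\int_s^{s'}\log(x/s)\,dx$, which is at least $(s'-s)^2/(2\max\{s,s'\})$. Integration gives

$$\mathcal E(s')\ge s\mathsf d^2-\ell^C(\mathsf d|s'-s|+I).$$

If $s'\le2s$, use Young's inequality and $(s'-s)^2\le4sI$. Otherwise, use $\mathsf d\lesssim1$ and $s'-s\le4I$. In both cases, $\mathcal E(s')\ge-\Theta^2I$ for a fixed $1\le\Theta\lesssim1$.

Append a final coordinate with $u_0(1)=0$ and $\dot u_0=\Theta\log(eH/s)$, and update $v_y$ accordingly. This gives property 4, and it increases $\mathcal E(s')$ by

$$\int_s^{s'}(\dot u_0(s)-\dot u_0(x))\,\dot u_0(x)\,dx\ge\Theta^2I.$$

Now $\mathcal E\ge0$ always. Hence the convex function

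$$\phi(z)=\sup_{y,s}\big\{v_y(s)-\langle\dot z_y(s),z-z_y(s)\rangle\big\}$$

equals $v_y(s)$ at $z_y(s)$, which proves property 1. Choose $\Gamma\ge4$ to bound all speeds and initial displacements. Property 2 then follows from $\phi(z_y(1))=\mathcal N(y)$. ∎

### 4.2 From Flows to Local Steps

Fix a radius $B>0$, and set $\delta=B/(8K^{3/2})$ and $\beta=\min\{1,\delta\}/(4K)$.

**Lemma 7 (Hard Local Loss).** *There are a convex $5\Gamma^2$-Lipschitz function $F(y,\zeta)$, a subgradient selection, and $\varepsilon\ge B(2TH)^{-C}$ with the following properties.*

1. *If $\|y\|\le B$, then $\mathcal N(y)\le F(y,0)\le\mathcal N(y)+B/(8\sqrt K)$.*
2. *Let $t\le K$. Suppose that $\|y\|\le B$, $\|\zeta\|\le\varepsilon$, and $|y_j|\le\beta/4$ for all $j\ge t$. Along $H$ steps of size one from $(y,\zeta)$, the subgradients vanish in the coordinates $y_{t+1},\dots,y_K$ and do not depend on their values.*

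*Proof.* If $\delta>2H$, take $F=\mathcal N$ and $\varepsilon=B$. The steps lower $y_t$ by at most $H$, so no later index becomes maximal.

Otherwise $B\le16HK^{3/2}$. Set

$$\chi=3\Gamma^2,\qquad\mu=\frac1{4KB(B+\Gamma H)},\qquad\varepsilon=\frac{\mu\beta^2}{16\chi}.$$

Then $B/\varepsilon\le(2TH)^C$ and $\chi\varepsilon\le1/16$.

Let $\mathcal G=\{c\in\beta\mathbb Z^K:\|c\|\le2B\}$. For $c\in\mathcal G$ and $1\le h<H$, let $L_{c,h}$ be the average, over $s\in[h,h+1]$, of the tangent planes to $\phi$ at $z_c(s)$ with slope $-\dot z_c(s)$. Thus $L_{c,h}\le\phi$, and its slope is $z_c(h)-z_c(h+1)$.

Write $\zeta=(u,w)$, with $w$ indexed by $\mathcal G\times[H]$. Let $F$ be the maximum of the affine functions

$$\begin{aligned}X_{c,k}&=y_k-k\delta+\mu\big(\langle c,y\rangle-\tfrac12\|c\|^2\big)-\Gamma^2u_0-\chi w_{c,1},\\Y_{c,h}&=L_{c,h}(y,u)+\chi(w_{c,h}-w_{c,h+1})-\chi^2/2.\end{aligned}$$

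The oracle returns the slope of the first maximal piece in a fixed order. All slopes have norm at most $5\Gamma^2$.

If $\|\zeta\|\le\varepsilon$, then some $X_{0,k}$ is at least $\mathcal N(y)-1$, while every $Y_{c,h}$ is at most $\mathcal N(y)+\Gamma^2+1-\chi^2/2$. So only $X$-pieces are maximal there. Property 1 follows, because $\mu B^2/2\le B/(8\sqrt K)$.

*The first step.* The selected $k$ attains $\mathcal N(y)$, so $k\le t$. The selected $c$ minimizes $\frac\mu2\|c-y\|^2+\chi w_{c,1}$. Its squared distance to $y$ therefore exceeds that of the nearest lattice point by at most $4\chi\varepsilon/\mu=\beta^2/4$. Hence $|c_j-y_j|<3\beta/4$ for every $j$.

In particular, $c_j=0$ for $j\ge t$, and $k(c)\le t$. The set of maximal pairs $(c,k)$ thus does not depend on $y_{t+1},\dots,y_K$.

*The later steps.* We claim that after $h\ge1$ steps,

$$(y,u)=z_c(h)+e,\qquad w=w^{\rm start}+\chi\mathbf 1_{c,h},$$

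for a fixed $e$ with $\|e\|\le\Gamma^2+\Gamma+4\le2\Gamma^2$. The first step gives this for $h=1$. At such a point with $h<H$, writing $\phi=\phi(y,u)$, we have

$$Y_{c,h}\ge\phi-2\Gamma(\Gamma+2\Gamma^2)+\chi^2/2-1\ge\phi+13\Gamma^3.$$

Every other $Y$-piece is at most $\phi$. Furthermore, $\|y\|\le B+\Gamma H$, $\|u\|\le\Gamma h+2\Gamma^2$ and $u_0\ge h-1$. So every $X$-piece is at most

$$\mathcal N(y)+2-\Gamma^2u_0\le\phi+\Gamma\|u\|+\Gamma^2+2-\Gamma^2(h-1)\le\phi+3\Gamma^3.$$

Thus $Y_{c,h}$ is the unique maximal piece, and the next step proves the claim for $h+1$. All subgradients are determined by $(c,k)$. They have the required support by property 3 of Lemma 6. ∎

### 4.3 Client Availability and the Lower Bound

**Theorem 2 (Limit of Aggregation).** *There is an absolute constant $C$ with the following property. Fix $T$, $H$, $\eta>0$ and any law $q$ with $\pi(q)\le(2TH)^{-C}$. In sufficiently high dimension, let $\mathcal X$ be the ball of radius $D$, and let $\mathcal C$ contain the ball of radius $D+\eta HG$.*

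*Consider any randomized server that knows $q$ and sees the identities and all local iterates of the participants. There are convex $G$-Lipschitz losses, with exact subgradient oracles, on which its error is at least*

$$\boxed{\frac{GD}{\sqrt T\,\log_2^C(4TH)}.}$$

*Proof.* Put $\Lambda=5\Gamma^2$, $a=\eta G/\Lambda$ and $B=D/a$. Split the model as $\theta=(\theta^0,\theta^1,\dots,\theta^N)$, with a shared block $\theta^0\in\mathbb R^{d_0}$ and one block per client. Let $O$ be a uniformly random $d_0\times K$ matrix with orthonormal columns, and define

$$f_i(\theta)=\frac{aG}\Lambda F\big(O^\top\theta^0/a,\ \theta^i/a\big).$$

These losses are $G$-Lipschitz, so the local projections never act. A local step is exactly a step of size one on $F$.

Treat the output as broadcast number $T+1$, and write $y=O^\top\theta^0/a$ for a broadcast $\theta$. Call round $t$ *good* if:

- $|y_j|\le\beta/4$ for all $j\ge t$; and
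- when $t\le T$, every $i\in S^t$ has $\|\theta^i\|\le a\varepsilon$.

Consider a virtual run in which the round-$t$ subgradients are computed with $y_{t+1},\dots,y_K$ set to zero, and their components in these coordinates are discarded. By Lemma 7, the virtual and real runs coincide as long as the virtual rounds are good.

In the virtual run, broadcast $t$ depends on $O$ only through its first $t-1$ columns. Hence $\mathbb Ey_j^2\le B^2/(d_0-K)$ for $j\ge t$. For large $d_0$, Chebyshev's inequality shows that the first condition ever fails with probability at most $1/4$.

Each broadcast has at most $B^2/\varepsilon^2$ private blocks of norm above $a\varepsilon$, and the cohort is independent of the broadcast. The second condition therefore ever fails with probability at most $T\pi(q)B^2/\varepsilon^2\le1/4$.

With probability at least $1/2$, all rounds are good. The output $\theta$ then satisfies $\mathcal N(y)\ge-\beta/4-K\delta\ge-B/(4\sqrt K)$. Since $p_i\le\pi(q)$, its private blocks change $\sum_ip_iF$ by at most

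$$\Lambda\sum_ip_i\|\theta^i\|/a\le\Lambda B\sqrt{\pi(q)}\le B/(8\sqrt K).$$

So $\sum_ip_iF\ge-3B/(8\sqrt K)$ at the output.

Compare with the point of $\mathcal X$ that has shared block $-DO\mathbf 1/\sqrt K$ and zero private blocks. There, Lemma 7 gives $F\le-7B/(8\sqrt K)$. The gap in $f$ is thus at least $GD/(2\Lambda\sqrt K)$ on the good event, and the output's suboptimality is nonnegative otherwise.

Some fixed $O$ therefore gives error at least $GD/(4\Lambda\sqrt K)$. Since $K\le2T$ and $\Lambda\lesssim1$, the theorem follows. ∎

The theorem allows cohorts of any size, so the obstruction is not sampling noise. It lies in what the clients compute. If they returned proximal points with parameter $\tau$, then $\hat d_t$ would be an unbiased gradient of a $1/\tau$-smooth convex function within $\tau G^2/2$ of $f$. With $\tau=D/(GT)$, accelerated SGD [22] would give error $\mathcal O(GD(1/T+\sqrt{\nu/T}))$ under the same law.

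## 5. Conclusion

We determined, up to the power of a logarithm, how much aggregation can add to agnostic FedAvg when clients are numerous and rarely available. Take uniform cohorts of size $M\ge\log^2T$ from $N\ge M(2TH)^C$ clients, with $\log^2T\le H\le T^{\mathcal O(1)}$ and inactive local projections. The best error over all servers and step sizes is then

$$\frac{GD}{\sqrt T\,(\log T)^{\Theta(1)}}.$$

The rate $1/\sqrt T$ can be beaten, so the logarithm in the lower bound is necessary, but the exponent $1/2$ cannot be improved. The upper bound needs only the unweighted mean of the reports.

Our two powers of the logarithm do not match, and the lower bound does not cover active local projections. It also leaves open the case of a few reliably available clients, where a server can restart a client from that client's own earlier report. Whether this permits a polynomial speedup is a natural next question.

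## References

[1] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] H. Rahimi and D. Kalogerias, "Convergence of agnostic federated averaging," arXiv:2507.10325, 2025.

[3] H. Rahimi and D. Kalogerias, "FedeRage: Provably convergent agnostic federated learning under general client drift," arXiv:2609.21057, 2026.

[4] K. Scaman et al., "Optimal algorithms for non-smooth distributed optimization in networks," NeurIPS, 2018.

[5] K. Palenzuela, A. Dadras, A. Yurtsever and T. Löfstedt, "Provable reduction in communication rounds for non-smooth convex federated learning," arXiv:2503.21627, 2025.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

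[8] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[9] A. Khaled et al., "Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439, 2025.

[10] M. Glasgow, H. Yuan and T. Ma, "Sharp bounds for federated averaging (Local SGD) and continuous perspective," AISTATS, 2022.

[11] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[12] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," COLT, 2013.

[14] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," ICML, 2019.

[15] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: Stability through passive damping," ICLR, 2019.

[16] G. Zames and P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

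[17] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[18] C. Dwork, M. Naor, T. Pitassi and G. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[19] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, 1954.

[20] M. Schliserman, U. Sherman and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," ALT, 2025.

[21] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," arXiv:1802.07542, 2018.

[22] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.
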